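\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Quantum Reading of Pure-Loss Memories without an Energy Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A memory cell stores an equiprobable bit in one of two distinct
reflectivities. Pirandola proved that, above a threshold signal energy,
two-mode squeezed light reads this bit more reliably than all classical light
of the same energy. In the same model (no thermal noise, lossless idlers,
optimal detection) we give an elementary proof, based on the eigenvalues of a
$2\times2$ matrix, the binomial series and the triangle inequality in the
plane. The proof also removes the threshold: with sufficiently many modes, the
advantage holds at every positive energy. When the geometric mean of the
reflectivities exceeds $1/2$, it gives an explicit sufficient number of modes.
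\end{abstract}

\maketitle

Reading an optical memory is one of the simplest tasks in which entangled light
does better than classical light, i.e., than every mixture of coherent states.
This was discovered by Pirandola \cite{Reading} and later observed in the
laboratory \cite{Exp}. The main result of Ref.~\cite{Reading} is the
``threshold energy'' theorem. It says that, for any two distinct
reflectivities, a source with Einstein-Podolsky-Rosen (EPR) correlations beats
all classical sources once the mean number of photons exceeds an explicit
value. Its proof rests on the quantum Chernoff inequality \cite{QCB} and on the
symplectic formula which evaluates the resulting bound for Gaussian states
\cite{Gauss} (see the summary in Ref.~\cite{Capacity}). Nair \cite{Nair} later
observed that the output states split into two-dimensional blocks, labelled by
the numbers of lost photons. From this he obtained an exact series for the
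error probability, and a number-basis derivation of the Chernoff-type bounds of
Ref.~\cite{Reading}.

In this Letter, we prove the theorem with neither the Chernoff inequality nor
the Gaussian formalism. We start from Nair's blocks, which we rederive in a few
lines. Our step is to bound each term of his series by the length of a vector
in the plane, and then to add the vectors. The outcome has the same form as the
classical bound, so the two can be compared at sight. No constant is lost in
the comparison, and the threshold disappears. To our knowledge, the advantage
had not previously been proven for all reflectivities and all positive
energies.

Let us recall the model \cite{Reading}. A cell holds an equiprobable bit
$u\in\{0,1\}$ in its reflectivity $r_{u}\in[0,1]$. A transmitter $T$ prepares
$M$ signal modes and $L$ idler modes in a state $\rho$. The number $M$ is its
``bandwidth'', and the mean total number $N$ of signal photons is its
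``energy''. Each signal mode undergoes the pure-loss channel
$\mathcal{E}(r_{u})$, i.e., a beam splitter with vacuum at the other port, while
the idlers are kept intact. The receiver therefore holds
$\sigma_{u}=[\mathcal{E}(r_{u})^{\otimes M}\otimes\mathcal{I}^{\otimes
L}](\rho)$. By Helstrom's formula \cite{Helstrom}, the best measurement errs
with probability
\begin{equation}
P_{err}(T)=\frac{1-D}{2},\qquad
D:=\frac{1}{2}\Vert\sigma_{0}-\sigma_{1}\Vert_{1}. \label{Hel}
\end{equation}
Throughout, we write
\[
x:=(\sqrt{r_{1}}-\sqrt{r_{0}})^{2},\qquad g:=\sqrt{r_{0}r_{1}}.
\]
A transmitter is classical if $\rho$ is a probabilistic mixture of coherent
states. The benchmark for these transmitters is the following result of
Ref.~\cite{Reading}. (All proofs, including this one, are in the Appendix.)

\begin{theorem}
[classical discrimination bound]\label{ThC}Every classical transmitter $T_{c}$
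of energy $N$ obeys
\begin{equation}
P_{err}(T_{c})\geq\mathcal{C}:=\frac{1-\sqrt{1-e^{-Nx}}}{2}. \label{CB}
\end{equation}
\end{theorem}

\noindent The competitor is the EPR transmitter $T_{M,N}$. It consists of $M$
signal-idler pairs, each in the two-mode squeezed vacuum (TMSV) state
\begin{equation}
\sqrt{1-\lambda}\sum_{n=0}^{\infty}\lambda^{n/2}|n\rangle_{s}|n\rangle
_{i},\qquad\lambda:=\frac{N}{M+N}, \label{TMSV}
\end{equation}
which carries $N/M$ signal photons on average. Signal and idler begin with equal
photon numbers, so the difference of these numbers at the receiver tells how
many photons were lost. This count is a first source of information on $u$.
Once it is known for every pair, there remains a pure state depending on $u$,
which is a second source. We will show that the two combine into the bound
\begin{equation}
P_{err}(T_{M,N})\leq\frac{1-\sqrt{1-f\,(1-\delta^{2})}}{2}, \label{QB}
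\end{equation}
valid for all $M\geq1$, $N>0$ and $r_{0},r_{1}\in[0,1]$, where
\begin{align}
f  &  :=\left[  1-\frac{\lambda x}{(1-\lambda g)^{2}}\right]  ^{M},
\label{f}\\
\delta &  :=|z_{0}-z_{1}|,\quad z_{u}:=\left[  1+\frac{N(1-r_{u})}{M}\right]
^{-M}. \label{delta}
\end{align}
Here $z_{u}$ is the probability that no photon is lost, and $f$ bounds the
squared overlap of the two remaining pure states. For large $M$ we have
$f\rightarrow e^{-Nx}$, so the pure states alone already match the classical
bound. Since $\delta$ has a positive limit, the count then gives a strict
advantage.

\begin{theorem}
[no threshold]\label{ThQ}Let $r_{0}\neq r_{1}$ and $N>0$. Then
$P_{err}(T_{M,N})<\mathcal{C}$ for all sufficiently large $M$.
\end{theorem}

\noindent This contains the threshold energy theorem of Ref.~\cite{Reading},
which asserts the same inequality for some $M$ under the hypothesis
\begin{equation}
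N>N_{th}:=\frac{2\ln2}{y},\quad y:=(\sqrt{1-r_{0}}-\sqrt{1-r_{1}})^{2}.
\label{Nth}
\end{equation}
It also contains the ``ideal memory'' theorem of that paper, which is the case
$r_{0}<r_{1}=1$ and $N\geq1/2$.

How many modes are enough? The numerical results of Ref.~\cite{Reading} indicate
that a few suffice for faint signals and highly reflecting cells. For such
cells, Eq.~(\ref{QB}) gives an explicit criterion, with no limit to be taken.

\begin{theorem}
[high reflectivities]\label{ThM}Let $r_{0}\neq r_{1}$, $N>0$ and
$g=\sqrt{r_{0}r_{1}}>1/2$. Then $P_{err}(T_{M,N})<\mathcal{C}$ whenever
\begin{equation}
M\geq\frac{(1-g)^{2}}{2g-1}\,N. \label{Mbar}
\end{equation}
\end{theorem}

\noindent For instance, take $r_{0}=0.85$ and $r_{1}=0.95$. A single TMSV state
then beats all classical transmitters at every energy $0<N\leq77$. For
comparison, this memory has $N_{th}\simeq52$.

\textit{Origin of the threshold}.~The Chernoff approach leads to the estimate
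\cite{Reading,Capacity}
\begin{equation}
\limsup_{M\rightarrow\infty}P_{err}(T_{M,N})\leq\tfrac{1}{2}e^{-N(x+y/2)},
\label{Exp}
\end{equation}
while $\mathcal{C}\geq\frac{1}{4}e^{-Nx}$. The two prefactors differ by a factor
of $2$, and Eq.~(\ref{Nth}) is exactly the condition $e^{Ny/2}>2$ needed to
make up for it. Thus the threshold comes from the estimates rather than from
the memory. None of our theorems uses Eq.~(\ref{Exp}), but the present argument
recovers it too (see the Appendix), so the error exponent is not sacrificed.

\textit{Conclusion}.~In the pure-loss model, a broadband EPR transmitter
delivers pure states which are asymptotically as distinguishable as the best
classical outputs, together with a record of the lost photons. This gives an
advantage for every pair of distinct reflectivities and every positive energy,
although the advantage may be small. Our proof assumes an optimal receiver and
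uses the purity of the state in each block. It makes no claim about thermal
noise or lossy idlers.

\section*{Appendix}

Besides Eq.~(\ref{Hel}), we use one standard identity \cite{Helstrom}. For
vectors $v,w$ with squared norms $p,q$,
\begin{equation}
\big\Vert|v\rangle\langle v|-|w\rangle\langle w|\big\Vert_{1}=\sqrt
{(p+q)^{2}-4|\langle v|w\rangle|^{2}}. \label{two}
\end{equation}
Indeed, on a two-dimensional space containing $v$ and $w$, this operator has
trace $p-q$ and determinant $|\langle v|w\rangle|^{2}-pq\leq0$. Its trace norm
is therefore the gap between its two eigenvalues, which is the right-hand side.

\subsection*{I. Classical transmitters}

\textbf{Proof of Theorem~\ref{ThC}.} As in Ref.~\cite{Reading}, we average over
coherent states. A multimode coherent input $|\alpha\rangle_{S}|\beta
\rangle_{I}$ gives the pure outputs $|\sqrt{r_{u}}\alpha\rangle_{S}
|\beta\rangle_{I}$, whose squared overlap is $e^{-x|\alpha|^{2}}$. A classical
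input is a mixture of such inputs with $\mathbb{E}|\alpha|^{2}=N$. Hence
\[
D\leq\mathbb{E}\sqrt{1-e^{-x|\alpha|^{2}}}\leq\sqrt{1-e^{-Nx}}.
\]
The first step is the convexity of the trace norm together with
Eq.~(\ref{two}). The second is Jensen's inequality for the concave function
$t\mapsto\sqrt{1-e^{-xt}}$.~$\blacksquare$

\subsection*{II. EPR transmitters}

\textbf{Proof of Eq.~(\ref{QB}).} Consider first one signal-idler pair. The
Kraus operator of $\mathcal{E}(r)$ for the loss of $k$ photons annihilates
$|n\rangle$ for $n<k$, and otherwise acts as
\[
|j+k\rangle\mapsto\sqrt{\tbinom{j+k}{k}r^{j}(1-r)^{k}}\;|j\rangle,
\]
with $0^{0}=1$. Hence the state (\ref{TMSV}) becomes
$\sum_{k\geq0}|v_{u,k}\rangle\langle v_{u,k}|$, where
\begin{align*}
|v_{u,k}\rangle={}  &  \sqrt{(1-\lambda)\lambda^{k}(1-r_{u})^{k}}\\
&  \times\sum_{j\geq0}\sqrt{\tbinom{j+k}{k}(\lambda r_{u})^{j}}\;|j\rangle
_{s}|j+k\rangle_{i}.
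\end{align*}
The binomial series $\sum_{j}\binom{j+k}{k}t^{j}=(1-t)^{-k-1}$ gives, for
$u,u^{\prime}\in\{0,1\}$,
\begin{equation}
\langle v_{u,k}|v_{u^{\prime},k}\rangle=\frac{(1-\lambda)\lambda^{k}
[(1-r_{u})(1-r_{u^{\prime}})]^{k/2}}{(1-\lambda\sqrt{r_{u}r_{u^{\prime}}
})^{k+1}}. \label{gram}
\end{equation}
Comparing the three inner products, we find
\begin{equation}
|\langle v_{0,k}|v_{1,k}\rangle|^{2}=c^{k+1}\Vert v_{0,k}\Vert^{2}\Vert
v_{1,k}\Vert^{2}, \label{overlap}
\end{equation}
where
\[
c:=\frac{(1-\lambda r_{0})(1-\lambda r_{1})}{(1-\lambda g)^{2}}=1-\frac
{\lambda x}{(1-\lambda g)^{2}}\in(0,1].
\]

Now take $M$ pairs. For $\mathbf{k}=(k_{1},\ldots,k_{M})$ put $V_{u,\mathbf{k}
}:=\bigotimes_{m}v_{u,k_{m}}$, so that $\sigma_{u}=\sum_{\mathbf{k}
}|V_{u,\mathbf{k}}\rangle\langle V_{u,\mathbf{k}}|$. The numbers
$p_{\mathbf{k}}:=\Vert V_{0,\mathbf{k}}\Vert^{2}$ and $q_{\mathbf{k}}:=\Vert
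V_{1,\mathbf{k}}\Vert^{2}$ form two probability distributions. Since
$c^{k+1}\leq c$ and $c^{M}=f$, Eq.~(\ref{overlap}) yields
\[
|\langle V_{0,\mathbf{k}}|V_{1,\mathbf{k}}\rangle|^{2}\leq f\,p_{\mathbf{k}
}q_{\mathbf{k}}.
\]
Both $V_{0,\mathbf{k}}$ and $V_{1,\mathbf{k}}$ lie in the subspace where, for
each $m$, the $m$th idler has $k_{m}$ more photons than the $m$th signal. These
subspaces are mutually orthogonal, so the trace norm of $\sigma_{0}-\sigma_{1}$
is a sum over $\mathbf{k}$ of terms of the form (\ref{two}). This is the series
of Ref.~\cite{Nair}. We bound it as follows:
\begin{align}
2D  &  \geq\sum_{\mathbf{k}}\sqrt{(p_{\mathbf{k}}+q_{\mathbf{k}}
)^{2}-4fp_{\mathbf{k}}q_{\mathbf{k}}}\nonumber\\
&  =\sum_{\mathbf{k}}\sqrt{(1-f)(p_{\mathbf{k}}+q_{\mathbf{k}})^{2}
+f(p_{\mathbf{k}}-q_{\mathbf{k}})^{2}}\nonumber\\
&  \geq2\sqrt{1-f+f\Delta^{2}}, \label{key}
\end{align}
where $\Delta:=\frac{1}{2}\sum_{\mathbf{k}}|p_{\mathbf{k}}-q_{\mathbf{k}}|$.
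The last step is the triangle inequality for the plane vectors
\[
\left(  \sqrt{1-f}\,(p_{\mathbf{k}}+q_{\mathbf{k}}),\ \sqrt{f}\,|p_{\mathbf{k}
}-q_{\mathbf{k}}|\right)  ,
\]
whose sum is $2(\sqrt{1-f},\sqrt{f}\Delta)$. Finally, Eq.~(\ref{gram}) with
$k=0$ gives $p_{\mathbf{0}}=z_{0}$ and $q_{\mathbf{0}}=z_{1}$, so the total
variation distance $\Delta$ is at least $\delta$. Thus
$D^{2}\geq1-f(1-\delta^{2})$, which is Eq.~(\ref{QB}).~$\blacksquare$

\subsection*{III. Quantum-classical comparison}

By Eqs.~(\ref{CB}) and (\ref{QB}), it suffices in both theorems to check that
\begin{equation}
f\,(1-\delta^{2})<e^{-Nx}. \label{crit}
\end{equation}

\textbf{Proof of Theorem~\ref{ThQ}.} As $M\rightarrow\infty$ we have
$\lambda\rightarrow0$ and $M\lambda\rightarrow N$. Hence
\[
f\rightarrow e^{-Nx},\qquad\delta\rightarrow|e^{-N(1-r_{0})}-e^{-N(1-r_{1}
)}|>0,
\]
and Eq.~(\ref{crit}) holds for all large $M$.~$\blacksquare$

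\textbf{Proof of Theorem~\ref{ThM}.} From $1-t\leq e^{-t}$ we get
\[
f\leq\exp\left\{  -Nx\,\frac{M(M+N)}{[M+N(1-g)]^{2}}\right\}  .
\]
The fraction is at least $1$ exactly when $M(2g-1)\geq N(1-g)^{2}$, which is
Eq.~(\ref{Mbar}). So $f\leq e^{-Nx}$. Moreover $\delta>0$, because $z_{u}$ is
strictly increasing in $r_{u}$. This gives Eq.~(\ref{crit}).~$\blacksquare$

\subsection*{IV. Error exponent}

\textbf{Proof of Eq.~(\ref{Exp}).} By Eq.~(\ref{key}) and the concavity of the
square root, $D\geq1-f+f\Delta$. Therefore
\[
P_{err}(T_{M,N})\leq\frac{f}{2}(1-\Delta)\leq\frac{f}{2}\sum_{\mathbf{k}}
\sqrt{p_{\mathbf{k}}q_{\mathbf{k}}},
\]
where we used $1-\Delta=\sum_{\mathbf{k}}\min\{p_{\mathbf{k}},q_{\mathbf{k}}\}$.
With $n_{u}:=N(1-r_{u})/M$, Eq.~(\ref{gram}) reads $\Vert v_{u,k}\Vert
^{2}=n_{u}^{k}/(1+n_{u})^{k+1}$. Summing a geometric series for each pair,
\[
\sum_{\mathbf{k}}\sqrt{p_{\mathbf{k}}q_{\mathbf{k}}}=\left[  \sqrt
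{(1+n_{0})(1+n_{1})}-\sqrt{n_{0}n_{1}}\right]  ^{-M}.
\]
The bracket equals $1+Ny/(2M)+O(M^{-2})$, so the sum tends to $e^{-Ny/2}$.
Together with $f\rightarrow e^{-Nx}$, this proves the claim.~$\blacksquare$

\end{document}
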